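# Euclidean planes and nonuniqueness for critical systems of variational inequalities in reflexive smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a system of two variational inequalities on a sunny nonexpansive retract of a real reflexive smooth Banach space $X$ can have more than one solution. The two mappings are $\alpha_j$-strongly accretive and $\lambda_j$-strictly pseudocontractive with $\alpha_j+\lambda_j\ge1$, and the steps satisfy $0<\mu_j\le1$. Nonuniqueness occurs for some retract and some such mappings if and only if $\mu_1=\mu_2=1$, $\lambda_1=\lambda_2=1-\alpha_1=1-\alpha_2$, and $X$ contains a contractively complemented Euclidean plane. If $X$ is also strictly convex, differences of solutions are governed by a complex structure on a subspace of $X$, and an unconstrained solvable system has an affine solution set. In real $L^p$, $1<p<\infty$, $p\ne2$, every such system has exactly one solution. This remains true below the threshold $\alpha_j+\lambda_j=1$, by a positive margin that we do not compute. The proofs are based on linearization, a backward Gronwall estimate and the interpolation formula behind Bernstein's inequality.

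## 1 Introduction

Systems of variational inequalities are commonly solved by rewriting them as fixed point problems. In 2008, Ceng, Wang and Yao [1] did this for a system of two inequalities in a Hilbert space. Aoyama, Iiduka and Takahashi [2] had studied a single inequality in a smooth Banach space, with a sunny nonexpansive retraction $\Pi_C$ in place of the metric projection. Cai and Bu [3] treated systems in that setting. The solutions correspond to the fixed points of
$$G=\Pi_C(I-\mu_1B_1)\,\Pi_C(I-\mu_2B_2).$$

To make $G$ nonexpansive without assuming 2-uniform smoothness, one can use an estimate of Ceng, Ansari and Yao [4]. If $B$ is $\alpha$-strongly accretive and $\lambda$-strictly pseudocontractive, then
$$\|(I-B)x-(I-B)x'\|\le\sqrt{\frac{1-\alpha}{\lambda}}\;\|x-x'\|.\tag{1.1}$$
This is usually applied with $\alpha+\lambda>1$. In 2014, Ceng et al. [5, Theorems 4.2 and 5.2] allowed $\alpha_j+\lambda_j\ge1$. Their viscosity methods select one fixed point of $G$ among those that are also fixed by a family of nonexpansive mappings and are zeros of an accretive operator.

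The endpoint matters here. If $\alpha_j+\lambda_j>1$ for one index, then $G$ is a strict contraction and there is nothing to select. We therefore ask: *for which spaces and parameters can such a system have two solutions?*

In the present paper we answer this question. Let $C$ be a sunny nonexpansive retract, $\alpha_j+\lambda_j\ge1$ and $0<\mu_j\le1$. Call the parameters *resonant* if
$$\mu_1=\mu_2=1,\qquad \lambda_1=\lambda_2=1-\alpha_1=1-\alpha_2.\tag{1.2}$$
In a reflexive smooth space, two solutions are possible exactly when the parameters are resonant and the space contains a contractively complemented Euclidean plane (Theorem 4.1). If the space is also strictly convex, we describe how any two solutions are related (Theorem 4.2). In uniformly convex smooth spaces, nonresonant systems are uniquely solvable by a linearly convergent iteration (Theorem 5.1). In real $L^p$, $1<p<\infty$, $p\ne2$, the constant in (1.1) is never optimal for $\Pi_C(I-B)$, and the threshold $\alpha+\lambda=1$ can be lowered (Theorem 5.2 and Corollary 5.1).

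In a Hilbert space, the condition $\lambda_1=\lambda_2$ follows from the symmetry of the inner product. The pairing $\langle k,Jh\rangle$ in a Banach space has no such symmetry. Our main step shows that a single extremal pair of points forces a whole Euclidean plane to exist.

Several of our tools have known origins. The linearization follows Lindenstrauss [6]. Browder [7] and Sinclair [8] used inequalities of Bernstein type to compute norms of Hermitian operators; see also Rosenthal [9] on isometry groups of real spaces. There a group of isometries is given, whereas we must produce one. Lemma 2.5 is a planar case of the injectivity of nonconstant $\delta$-monotone mappings, due to Kovalev [10]. Rigidity results of a different kind, for locally compact accretive mappings, appear in [11]. We know of no earlier study of equality in (1.1).

## 2 Preliminaries

All Banach spaces are real. If $X$ is smooth, then $Jx$ denotes the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The mapping $J$ is homogeneous and norm-to-weak\* continuous. Along a $C^1$ curve, $\frac d{dt}\|u\|^2=2\langle u',Ju\rangle$. The duality mapping of a subspace is obtained by restriction and is also written $J$.

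A closed subspace $Z$ is *contractively complemented* if it is the range of a linear projection $P$ with $\|P\|\le1$. If $X$ is smooth, then $P^*Jz=Jz$ for $z\in Z$, that is,
$$\langle Pu,Jz\rangle=\langle u,Jz\rangle,\qquad u\in X,\ z\in Z.\tag{2.1}$$
If $X$ is also strictly convex, then
$$\|d\|\le\|k\|\ \text{ and }\ \langle d,Jk\rangle\ge\|k\|^2\quad\Longrightarrow\quad d=k.\tag{2.2}$$
In a strictly convex space, a nonexpansive self-mapping of a convex set has a convex fixed point set, and an isometry defined on a convex set is affine.

A *complex structure* on a Banach space $Y$ is a linear operator $i$ with $i^2=-I$ such that $e^{it}=\cos t\,I+\sin t\,i$ is an isometry for every real $t$. A *Euclidean plane* is a subspace linearly isometric to $\mathbb C$. We say that $X$ has **property (E)** if it contains a contractively complemented Euclidean plane. By the complex Hahn–Banach theorem, every complex line in $Y$ is contractively complemented in $Y$. Thus $X$ has (E) if and only if some nonzero contractively complemented subspace has a complex structure.

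A retraction $\Pi_C$ of $X$ onto a closed convex set $C$ is *sunny* if $\Pi_C(\Pi_Cu+t(u-\Pi_Cu))=\Pi_Cu$ for all $u\in X$ and $t\ge0$. Contractive linear projections are sunny and nonexpansive.

We need the following lemmas.

**Lemma 2.1** [12] *Let $X$ be smooth and let $\Pi_C$ be a sunny nonexpansive retraction onto $C$. Then*
$$\|\Pi_Cu-\Pi_Cv\|^2\le\langle u-v,J(\Pi_Cu-\Pi_Cv)\rangle,\qquad u,v\in X.$$

**Lemma 2.2** [13, Chapter 11] *Let $f$ be bounded and continuous on $\mathbb R$, with distributional Fourier transform supported in $[-\sigma,\sigma]$, $\sigma>0$. Equivalently, $f$ is bounded on $\mathbb R$ and extends to an entire function of exponential type at most $\sigma$. For $0<\theta<\pi$, put $p_n=\sin^2\theta/(\theta+n\pi)^2$. Then $\sum_{n\in\mathbb Z}p_n=1$ and*
$$\cos\theta\,f(0)+\frac{\sin\theta}{\sigma}f'(0)=\sum_{n\in\mathbb Z}(-1)^np_n\,f\Big(\frac{\theta+n\pi}{\sigma}\Big).$$

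**Lemma 2.3** (Mean ergodic theorem [14]) *If $V$ is a linear operator on a reflexive space and $\|V\|\le1$, then $\frac1N\sum_{n=0}^{N-1}V^n$ converges strongly to a contractive projection onto $\operatorname{Fix}(V)$.*

**Lemma 2.4** *Let $K$ be a convex subset of a Banach space, $X_0=\operatorname{span}(K-K)$, and let $Z$ be reflexive. For $z\in X_0$, let $\Gamma(z)$ be a closed convex subset of $\{d\in Z:\|d\|\le\|z\|\}$, with $\Gamma(tz)=t\Gamma(z)$ for $t>0$. Suppose that $\Phi:K\to Z$ satisfies $\Phi x-\Phi x'\in\Gamma(x-x')$ for all $x,x'\in K$. Let $M\subset K$ be either a two-point set or a nonempty convex set on which $\Phi$ is affine. Then there is a linear $D:X_0\to Z$ such that*
$$Dz\in\Gamma(z)\quad(z\in X_0),\qquad D(x-x')=\Phi x-\Phi x'\quad(x,x'\in M).$$

*Proof* We may assume that $K$ is not a point. Let $F\subset K$ be a finite set that meets $M$, and that contains $M$ in the two-point case. Put $E=\operatorname{span}(F-F)$. Choose a smooth probability density $\eta$ on the affine hull of $F$, compactly supported in the relative interior of $\operatorname{conv}F$. For $0<\varepsilon<1$, set
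$$\Phi_\varepsilon(x)=\frac1{1-\varepsilon}\int\Phi\big((1-\varepsilon)x+\varepsilon y\big)\eta(y)\,dy.$$
This mapping is defined and smooth on a relative neighborhood of $\operatorname{conv}F$. Since $\Phi$ is nonexpansive, $\Phi_\varepsilon\to\Phi$ uniformly on $\operatorname{conv}F$ as $\varepsilon\to0$. The assumptions on $\Gamma$ give $\Phi_\varepsilon x-\Phi_\varepsilon x'\in\Gamma(x-x')$, and hence $\Phi_\varepsilon'(x)z\in\Gamma(z)$ for $z\in E$.

In the two-point case, let $\nu$ be the uniform probability measure on the segment $\operatorname{conv}M$. Otherwise, let $\nu$ have a smooth probability density $\zeta$ on the affine hull of $F\cap M$, compactly supported in the relative interior of $\operatorname{conv}(F\cap M)$. The operator $D_{F,\varepsilon}=\int\Phi'_\varepsilon\,d\nu$ satisfies $D_{F,\varepsilon}z\in\Gamma(z)$ on $E$.

Let $h=x-x'$ with $x,x'\in F\cap M$. In the first case, $D_{F,\varepsilon}h=\Phi_\varepsilon x-\Phi_\varepsilon x'\to\Phi x-\Phi x'$. In the second, integration by parts gives
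$$D_{F,\varepsilon}h=-\int\Phi_\varepsilon\,\partial_h\zeta\ \longrightarrow\ -\int\Phi\,\partial_h\zeta=\Phi x-\Phi x'.$$
Choose $\varepsilon(F)$ so that all these errors are at most $1/|F|$. Let $Dz$ be the weak limit of $D_{F,\varepsilon(F)}z$ along an ultrafilter refining the inclusion order on the sets $F$. Each $\Gamma(z)$ is weakly compact, so $D$ is well defined and has the stated properties. $\square$

**Lemma 2.5** *Let $0<\theta<\pi/2$. Suppose that all difference quotients $q=(\varphi(z)-\varphi(z'))/(z-z')$ of $\varphi:\mathbb C\to\mathbb C$ satisfy $|q|\le1$ and $\operatorname{Re}q\le\cos\theta$. If one of them equals $e^{i\theta}$, then all do. The same holds for $e^{-i\theta}$.*

*Proof* By conjugation, it suffices to treat $e^{i\theta}$. The difference quotients of $g(z)=\varphi(z)-e^{i\theta}z$ lie in the sector
$$\Lambda=\{w:\operatorname{Re}w\le0,\ \operatorname{Re}(e^{-i\theta}w)\le0\},$$
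whose opening is $\pi-\theta$. By assumption, $g(a)=g(b)$ for some $a\ne b$. Let $A$ be the closed set $g^{-1}(g(a))$.

If $z\notin A$ and $a',b'\in A$, then $(g(z)-g(a))/(z-a')$ and $(g(z)-g(a))/(z-b')$ are nonzero points of $\Lambda$. Hence the angle between $z-a'$ and $z-b'$ is at most $\pi-\theta$. In particular, $A$ contains a neighborhood of $(a+b)/2$.

If $A\ne\mathbb C$, take the largest closed disc in $A$ centered at $(a+b)/2$. There are points outside $A$ arbitrarily close to this disc, and they see it under an angle arbitrarily close to $\pi$. This is a contradiction. $\square$

## 3 Formulations

Let $C$ be a nonempty closed convex subset of a smooth space $X$, let $B_1,B_2:C\to X$, and let $\mu_1,\mu_2>0$. The system of variational inequalities (SVI) asks for $(x,y)\in C\times C$ such that
$$\begin{cases}\langle\mu_1B_1y+x-y,\ J(z-x)\rangle\ge0,&\forall z\in C,\\ \langle\mu_2B_2x+y-x,\ J(z-y)\rangle\ge0,&\forall z\in C.\end{cases}\tag{3.1}$$
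When $C$ is a sunny nonexpansive retract of $X$, we write
$$T_j=\Pi_C(I-\mu_jB_j),\qquad G=T_1T_2,\qquad\Omega=\operatorname{Fix}(G).$$

**Lemma 3.1** [5, Lemma 3.2] *For such $C$, the pair $(x,y)$ solves (3.1) if and only if $x=T_1y$ and $y=T_2x$.*

Let $\alpha,\lambda\in(0,1)$. We say that $B:C\to X$ is *of type $(\alpha,\lambda)$* if it is $\alpha$-strongly accretive and $\lambda$-strictly pseudocontractive. With $h=x-x'$ and $d=(I-B)x-(I-B)x'$, these two conditions read
$$\lambda\|d\|^2\le\langle d,Jh\rangle\le(1-\alpha)\|h\|^2,\qquad x,x'\in C.\tag{3.2}$$
To $(\alpha,\lambda)$ we attach $L>0$ and $\theta\in(0,\pi/2)$ by
$$L=\sqrt{(1-\alpha)/\lambda},\qquad\cos\theta=\sqrt{\lambda(1-\alpha)}.$$
Thus $L\le1$ if and only if $\alpha+\lambda\ge1$, and $\cos\theta=\lambda$ when $L=1$. The constants of $(\alpha_j,\lambda_j)$ are denoted by $L_j,\theta_j$.

For a smooth space $Z$, let $\mathcal K_\theta(Z)$ be the set of bounded linear operators $D$ on $Z$ such that
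$$\cos\theta\,\|Dz\|^2\le\langle Dz,Jz\rangle\le\cos\theta\,\|z\|^2,\qquad z\in Z.\tag{3.3}$$
Such operators have norm at most one. The next lemma reduces our question to them.

**Lemma 3.2** *Let $C$ be a sunny nonexpansive retract of a reflexive smooth space $X$, and let $Z=\overline{\operatorname{span}}(C-C)$.*

(a) *There is a contractive linear projection $P$ of $X$ onto $Z$.*

(b) *Let $B:C\to X$ be of type $(\alpha,\lambda)$. Let $M\subset C$ be a two-point set, or a nonempty convex set on which $B$ is affine. Then some $D\in\mathcal K_\theta(Z)$ satisfies*
$$LD(x-x')=P\big((I-B)x-(I-B)x'\big),\qquad x,x'\in M.$$

(c) *In the situation of* (b), *let $0<\mu\le1$, $T=\Pi_C(I-\mu B)$ and $x,x'\in M$. Then $h=x-x'$ and $k=Tx-Tx'$ lie in $Z$, and*
$$\|k\|^2\le\big\langle(1-\mu)h+\mu LDh,\ Jk\big\rangle.\tag{3.4}$$
*In particular, $T$ is Lipschitz with constant $1-\mu+\mu L$.*

*Proof* (a) Fix $x_0\in C$. Apply Lemma 2.4 with $K=X$, $M=C$, $\Phi=\Pi_C-x_0$ and $\Gamma(z)=\{d\in Z:\|d\|\le\|z\|\}$.

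(b) Apply Lemma 2.4 with $K=C$, $\Phi=L^{-1}P(I-B)$ and
$$\Gamma(z)=\{d\in Z:\cos\theta\,\|d\|^2\le\langle d,Jz\rangle\le\cos\theta\,\|z\|^2\}.$$
The hypothesis on $\Phi$ follows from (2.1) and (3.2), because $\lambda L=(1-\alpha)/L=\cos\theta$. The resulting operator extends continuously to $Z$, and (3.3) persists by the norm-to-weak\* continuity of $J$.

(c) Write $I-\mu B=(1-\mu)I+\mu(I-B)$, and use Lemma 2.1, (2.1) and (b). $\square$

## 4 Rigidity and uniqueness criteria

In this section we show that an operator in $\mathcal K_\theta(Z)$ which preserves the norm of one nonzero vector has a rotational part. We then apply this to (3.1). We write $c=\cos\theta$, $s=\sin\theta$ and $S=D-cI$.

**Lemma 4.1** *Let $Z$ be smooth and $D\in\mathcal K_\theta(Z)$. Then, for $t\ge0$ and $z\in Z$,*
$$\|D\|\le1,\qquad\|e^{tS}\|\le1,\tag{4.1}$$
$$\|e^{-tS}z\|^2-\|Dz\|^2\le e^{2ct}\big(\|z\|^2-\|Dz\|^2\big).\tag{4.2}$$

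*Proof* By (3.3), $\|D\|\le1$ and $\langle Su,Ju\rangle\le0$ for all $u$. Hence $\|e^{tS}z\|$ is nonincreasing in $t$, which proves (4.1).

Put $u(t)=e^{-tS}z$. Since $D$ commutes with $S$, we have $\|Dz\|=\|e^{tS}Du(t)\|\le\|Du(t)\|$. Therefore
$$\frac d{dt}\|u\|^2=2c\|u\|^2-2\langle Du,Ju\rangle\le2c\big(\|u\|^2-\|Du\|^2\big)\le2c\big(\|u\|^2-\|Dz\|^2\big).$$
Thus $e^{-2ct}(\|u(t)\|^2-\|Dz\|^2)$ is nonincreasing, which proves (4.2). $\square$

Conditions (4.1) and (4.2) do not involve $J$. This will allow us to pass to ultraproducts in Section 5.

**Proposition 4.1** *Let $Z$ be any Banach space, $0<\theta<\pi/2$, and let $D$ be a bounded linear operator satisfying (4.1). Put $V=-e^{(\pi/s)S}$ and $Y=\operatorname{Fix}(V)$.*

(a) *The operator $i=S/s$ is a complex structure on $Y$. On $Y$ we have $e^{tS}=e^{ist}$ and $D=e^{i\theta}$. If $Z$ is reflexive, then $Y$ is contractively complemented.*

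*Suppose in addition that (4.2) holds and that $\|Dh\|=\|h\|=1$.*

(b) *If $Z$ is reflexive, then $Y\neq\{0\}$, so $Z$ has property* (E).

(c) *If $Z$ is strictly convex, then $h\in Y$. In particular, $\|Dh-h\|=2\sin(\theta/2)$.*

(d) *If $Z$ is smooth, then $\|J(Dh)-Jh\|_{Z^*}=2\sin(\theta/2)$.*

*Proof* (a) The subspace $Y$ is closed and $S$-invariant. Let $v\in Y$, $\xi\in Z^*$ and $g(t)=\langle e^{tS}v,\xi\rangle$. Since $g(t+\pi/s)=-g(t)$, the Fourier series of $g$ has the form $\sum_{m\text{ odd}}a_me^{imst}$. The periodic functions
$$(c+d/dt)^ng(t)=\langle D^ne^{tS}v,\xi\rangle$$
are bounded uniformly in $n$, so $|c+ims|^n|a_m|$ is bounded in $n$. For $|m|\ge3$ we have $|c+ims|>1$, and hence $a_m=0$. Thus $g''=-s^2g$ for every $\xi$, which gives $S^2v=-s^2v$.

It follows that $e^{tS}v=\cos(st)v+\sin(st)\,iv$. The norm of this vector is nonincreasing and periodic in $t$, so it is constant. Thus $i$ is a complex structure and $D=c+si$ on $Y$. The last assertion follows from Lemma 2.3.

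We now assume (4.2) and $\|Dh\|=\|h\|=1$. Then (4.1) and (4.2) give
$$\|e^{tS}h\|\le1\qquad\text{for all }t\in\mathbb R.\tag{4.3}$$
Choose $\psi\in Z^*$ with $\|\psi\|=\langle Dh,\psi\rangle=1$. Put $f(t)=\langle e^{tS}h,\psi\rangle$ and $f_n=(c+d/dt)^nf$. By (4.1) and (4.3), $|f_n|\le1$ on $\mathbb R$ for all $n\ge0$.

We claim that $\hat f$ is supported in $[-s,s]$. Let $\eta$ be smooth with compact support disjoint from $[-s,s]$. On this support $|c+i\omega|\ge r$ for some $r>1$. Hence $\eta_n(\omega)=(c+i\omega)^{-n}\eta(\omega)$ tends to zero in the Schwartz space, and
$$|\langle\hat f,\eta\rangle|=|\langle\hat f_n,\eta_n\rangle|\le\|\hat\eta_n\|_{L^1}\to0.$$
This proves the claim.

Apply Lemma 2.2 with $\sigma=s$, and put $w=e^{(\theta/s)S}h$. We obtain
$$1=\langle Dh,\psi\rangle=cf(0)+f'(0)=\sum_{n\in\mathbb Z}p_n\langle V^nw,\psi\rangle.$$
The weights $p_n$ are positive with sum one, and $\|V^nw\|\le1$ by (4.3). Consequently,
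$$\langle V^nw,\psi\rangle=1=\|V^nw\|,\qquad n\in\mathbb Z.\tag{4.4}$$

(b) By Lemma 2.3, the Cesàro means of $V^nw$ converge to some $v\in Y$. By (4.4), $\langle v,\psi\rangle=1$.

(c) The functional $\psi$ attains its norm at only one point of the unit ball, so (4.4) gives $Vw=w$. Hence $h=e^{-(\theta/s)S}w\in Y$.

(d) Here $\psi=J(Dh)$. Both $\psi$ and $V^*\psi$ lie in the dual unit ball and take the value one at $w$. By smoothness, $V^*\psi=\psi$. Likewise, $e^{(\theta/s)S^*}\psi$ lies in the dual unit ball and takes the value one at $h$, so it equals $Jh$. The adjoint $D^*$ satisfies (4.1), and (a) applied to it gives $Jh=e^{i\theta}\psi$ in the complex space $\operatorname{Fix}(V^*)$. Therefore $\|Jh-\psi\|=|e^{i\theta}-1|=2\sin(\theta/2)$. $\square$

**Assumption 4.1** For $j=1,2$, the parameters satisfy $\alpha_j,\lambda_j\in(0,1)$, $\alpha_j+\lambda_j\ge1$ and $0<\mu_j\le1$.

By *data* we mean a sunny nonexpansive retract $C$ of $X$, closed and convex, together with mappings $B_j:C\to X$ of type $(\alpha_j,\lambda_j)$. Under Assumption 4.1, the mappings $T_1$ and $T_2$ are nonexpansive. We now state the main result.

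**Theorem 4.1** *Let $X$ be a reflexive smooth Banach space, and fix parameters satisfying Assumption 4.1. The following are equivalent:*

(a) *SVI (3.1) has more than one solution for some data;*

(b) *the parameters satisfy the resonance condition (1.2), and $X$ has property* (E).

*Proof* Suppose that $(x,y)$ and $(x',y')$ are distinct solutions. Put $h=x-x'$ and $k=y-y'$. By Lemma 3.1, $k=T_2x-T_2x'$ and $h=T_1y-T_1y'$, so $\|h\|=\|k\|>0$.

Apply Lemma 3.2 to $B_2$ on $\{x,x'\}$ and to $B_1$ on $\{y,y'\}$. This gives operators $D_j\in\mathcal K_{\theta_j}(Z)$ on the same space $Z$. As (3.4) is homogeneous, we may rescale $h$ and $k$ to have norm one. Then
$$1\le(1-\mu_2)\langle h,Jk\rangle+\mu_2L_2\langle D_2h,Jk\rangle.$$
Both pairings are at most one, and $L_2\le1$. Hence $L_2=1$ and $\langle D_2h,Jk\rangle=1$. In particular, $\|D_2h\|=1$ and $J(D_2h)=Jk$.

If $\mu_2<1$, then also $\langle h,Jk\rangle=1$, so $Jh=Jk$. This would give $1=\langle D_2h,Jh\rangle\le\cos\theta_2<1$. Therefore $\mu_2=1$. By symmetry, $L_1=\mu_1=1$, $\|D_1k\|=1$ and $J(D_1k)=Jh$.

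Proposition 4.1(d), applied to $D_2$ and to $D_1$, yields
$$2\sin(\theta_2/2)=\|Jh-Jk\|_{Z^*}=2\sin(\theta_1/2).$$
Thus $\lambda_1=\cos\theta_1=\cos\theta_2=\lambda_2$, and (1.2) holds. By Proposition 4.1(b), $Z$ has (E). Since $Z$ is contractively complemented, so does $X$.

Conversely, assume (b), and let $\cos\theta=\lambda_1$. Let $Y\ne\{0\}$ be any contractively complemented subspace with a complex structure. Take
$$C=Y,\qquad B_1=I-e^{-i\theta},\qquad B_2=I-e^{i\theta}.\tag{4.5}$$
Complex lines are Euclidean, so $\langle e^{\pm i\theta}h,Jh\rangle=\cos\theta\,\|h\|^2$. Hence (3.2) holds with equality on both sides. Every pair $(x,e^{i\theta}x)$ with $x\in Y$ solves (3.1). $\square$

The next theorem shows that, under strict convexity, solutions are always related as in (4.5), even when $B_1$ and $B_2$ are nonlinear.

**Theorem 4.2** *Let $X$ be reflexive, smooth and strictly convex, and let Assumption 4.1 hold. Consider data for which SVI (3.1) has more than one solution, and let $\cos\theta=\lambda_1=\lambda_2$.*

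(a) *There is a contractively complemented subspace $Y$ of $X$ with a complex structure such that any two solutions $(x,y)$, $(x',y')$ satisfy*
$$x-x'\in Y,\qquad y-y'=e^{i\theta}(x-x').$$

(b) *If $C=X$, then $\Omega$ is a translate of a closed complex subspace of $Y$. In particular, $\Omega$ is unbounded, and its dimension is even or infinite.*

*Proof* By Theorem 4.1, the parameters are resonant. The mappings $\Phi_j=I-B_j$ are nonexpansive by (3.2).

(a) For two solutions, put $h=x-x'$ and $k=y-y'$. By Lemma 2.1,
$$\|k\|^2\le\langle\Phi_2x-\Phi_2x',Jk\rangle,\qquad\|\Phi_2x-\Phi_2x'\|\le\|h\|=\|k\|.$$
So (2.2) gives $\Phi_2x-\Phi_2x'=k$. Thus $\Phi_2$ is isometric on the closed convex set $\Omega$, and hence affine there.

Lemma 3.2(b) with $M=\Omega$ now provides a single $D\in\mathcal K_\theta(Z)$ with $Dh=Pk=k$ for all pairs of solutions. Let $Y$ be the subspace that Proposition 4.1 associates with $D$. Parts (a) and (c) of that proposition give the assertion.

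(b) Fix two distinct solutions, with $h$ and $k$ as above. Let $E=\mathbb Ch\subset Y$, and let $P_E$ be a contractive projection of $X$ onto $E$. Define
$$\varphi(z)=P_E\big(\Phi_2(x'+z)-\Phi_2x'\big),\qquad z\in E.$$
Identify $E$ isometrically with $\mathbb C$. By (2.1) and (3.2), the difference quotients of $\varphi$ satisfy $|q|\le1$ and $\operatorname{Re}q\le\cos\theta$. Since $\varphi(0)=0$ and $\varphi(h)=e^{i\theta}h$, Lemma 2.5 gives $\varphi(z)=e^{i\theta}z$ on $E$.

The vector $d=\Phi_2(x'+z)-\Phi_2x'$ therefore satisfies $\|d\|\le\|z\|$ and $\langle d,J(e^{i\theta}z)\rangle=\|z\|^2$. By (2.2), $d=e^{i\theta}z$. The same argument applies to $\Phi_1$ on $y'+E$, because $\Phi_1y-\Phi_1y'=e^{-i\theta}k$. Hence
$$\Phi_2(x'+z)=y'+e^{i\theta}z,\qquad\Phi_1(y'+z)=x'+e^{-i\theta}z,\qquad z\in E,$$
and so $x'+E\subset\Omega$. The closed convex set $\Omega-x'\subset Y$ thus contains the complex line through each of its nonzero points. It is therefore a closed complex subspace. $\square$

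**Corollary 4.1** *Let $X\ne\{0\}$ be reflexive, smooth and strictly convex. Then $\Omega$ has nonempty interior for some data and some parameters satisfying Assumption 4.1 if and only if $X$ has a complex structure.*

*Proof* If $\Omega$ has interior, then $Y=X$ in Theorem 4.2(a). For the converse, use (4.5) with $Y=X$. $\square$

**Corollary 4.2** *Let $X$ be reflexive and smooth, and let $\alpha,\lambda\in(0,1)$ be arbitrary. Then $X$ has property* (E) *if and only if there are a sunny nonexpansive retract $C$, a mapping $B:C\to X$ of type $(\alpha,\lambda)$ and distinct $x,x'\in C$ such that*
$$\|\Pi_C(I-B)x-\Pi_C(I-B)x'\|=L\|x-x'\|.$$

*Proof* If equality holds, then (3.4) with $\mu=1$ gives $\|Dh\|=\|h\|$, and Proposition 4.1(b) applies. Conversely, take $B=I-Le^{i\theta}$ on a contractively complemented Euclidean plane. $\square$

**Remark 4.1** Property (E) holds in Hilbert spaces of dimension at least two, in nonzero complex spaces regarded as real, and in $X_1\oplus_2X_2$ when both summands are nonzero. It fails in every non-Euclidean plane. We show below that it also fails in real $L^p$ for $1<p<\infty$, $p\ne2$. The answer to our question is therefore different for real and complex $L^p$.

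## 5 Contraction estimates and convergence criteria

In this section we pass from uniqueness to existence and linear convergence. Let $X$ be uniformly convex and smooth, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $X_{\mathcal U}$ is uniformly convex, and hence reflexive and strictly convex. It need not be smooth. We refer to [15] for ultraproducts.

**Lemma 5.1** *Let $Z_n$ be contractively complemented subspaces of $X$, and let $D_n\in\mathcal K_{\vartheta_n}(Z_n)$ with $\vartheta_n\to\theta\in(0,\pi/2)$. Then $(Z_n)_{\mathcal U}$ is contractively complemented in $X_{\mathcal U}$, and $D=(D_n)_{\mathcal U}$ satisfies (4.1) and (4.2) with the angle $\theta$.*

*Proof* The ultraproduct of the projections is the required projection. The operators $S_n=D_n-\cos\vartheta_n\,I$ have norm at most two, and $S=(S_n)_{\mathcal U}$. The exponential series converge uniformly in $n$, so $e^{tS}=(e^{tS_n})_{\mathcal U}$ for every real $t$. Now pass to the limit in Lemma 4.1. $\square$

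**Theorem 5.1** *Let $X$ be uniformly convex and smooth. Fix parameters that satisfy Assumption 4.1 and are not resonant. Then there is $\rho<1$ such that $\frac12(I+G)$ is Lipschitz with constant $\rho$ for all data. Consequently, SVI (3.1) has exactly one solution $(q,T_2q)$, and for every $x_0\in C$ the iteration*
$$x_{n+1}=\tfrac12(x_n+Gx_n)$$
*satisfies $\|x_n-q\|\le\rho^n\|x_0-q\|$.*

*Proof* Suppose that no such $\rho$ exists. Then there are a sequence of data and distinct points $v_n,v_n'\in C_n$ with the following property. If $h_n,k_n,l_n$ denote
$$v_n-v_n',\qquad T_{2,n}v_n-T_{2,n}v_n',\qquad G_nv_n-G_nv_n',$$
each divided by $\|v_n-v_n'\|$, then $\|h_n+l_n\|\to2$. Since $1=\|h_n\|\ge\|k_n\|\ge\|l_n\|$, we have $\|k_n\|\to1$. Uniform convexity gives $\|h_n-l_n\|\to0$.

By Lemma 3.2, there is $D_{2,n}\in\mathcal K_{\theta_2}(Z_n)$ such that the vector $u_n=(1-\mu_2)h_n+\mu_2L_2D_{2,n}h_n$ satisfies $\langle u_n,Jk_n\rangle\ge\|k_n\|^2$. Hence $\|u_n+k_n\|\ge2\|k_n\|\to2$. As $\|u_n\|\le1$, it follows that $\|u_n-k_n\|\to0$. The same argument applies to $k_n$ and $l_n$ with the index $1$.

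In $(Z_n)_{\mathcal U}$ we thus obtain unit vectors $h,k$ and operators $D_1,D_2$ as in Lemma 5.1, with
$$k=(1-\mu_2)h+\mu_2L_2D_2h,\qquad h=(1-\mu_1)k+\mu_1L_1D_1k.$$
The first equation forces $L_2=1$ and $\|D_2h\|=1$. By Proposition 4.1(c), $\|D_2h-h\|=2\sin(\theta_2/2)>0$. Strict convexity then forces $\mu_2=1$, so $\|k-h\|=2\sin(\theta_2/2)$.

By symmetry, $L_1=\mu_1=1$ and $\|k-h\|=2\sin(\theta_1/2)$. Hence the parameters are resonant, a contradiction. The remaining assertions follow from the contraction principle and Lemma 3.1. $\square$

**Theorem 5.2** *Let $X$ be uniformly convex and smooth, and suppose that $X_{\mathcal U}$ fails property* (E). *For each compact interval $\Theta\subset(0,\pi/2)$ there is $\kappa\in(0,1)$ with the following property. Let $C$ be a sunny nonexpansive retract of $X$, let $B:C\to X$ be of type $(\alpha,\lambda)$ with $\theta\in\Theta$, and let $0<\mu\le1$. Then $\Pi_C(I-\mu B)$ is Lipschitz with constant*
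$$1-\mu+\mu\kappa\sqrt{\frac{1-\alpha}{\lambda}}.$$
*The hypotheses on $X$ hold for every real $L^p$ space with $1<p<\infty$, $p\neq2$.*

*Proof* Consider all $D\in\mathcal K_\theta(Z)$, where $\theta\in\Theta$ and $Z$ is contractively complemented in $X$. By (3.4), it suffices to show that the supremum of their norms is less than one.

Otherwise, there are such operators $D_n$, with convergent angles, and unit vectors $h_n$ with $\|D_nh_n\|\to1$. Their ultraproduct preserves the norm of $(h_n)_{\mathcal U}$. By Lemma 5.1 and Proposition 4.1(b), $X_{\mathcal U}$ has (E), a contradiction.

An ultrapower of a real $L^p$ space is again a real $L^p$ space [15]. It remains to show that these spaces fail (E) when $p\ne2$. Suppose that $E$ is a contractively complemented Euclidean plane with orthonormal basis $u,v$. By (2.1), the mapping $J:E\to(L^p)^*$ is linear. For the unit vectors $z_t=\cos t\,u+\sin t\,v$, this means that
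$$|z_t|^{p-1}\operatorname{sgn}z_t=\cos t\,Ju+\sin t\,Jv.$$
Outside a single null set, this identity holds for all rational $t$, and hence for all real $t$.

Evaluate it at such a point where $(u,v)\ne(0,0)$. There $z_t=r\sin(t-t_0)$ for some $r>0$ and $t_0\in\mathbb R$. The right side vanishes at $t_0$, so it is a multiple of $\sin(t-t_0)$. This forces $p=2$. $\square$

**Corollary 5.1** *Let $X$ be as in Theorem 5.2, for example real $L^p$ with $1<p<\infty$, $p\ne2$. Given $\lambda_1,\lambda_2\in(0,1)$, there is $\varepsilon>0$ such that the following statements hold for all data with $\alpha_j\in(0,1)$, $\alpha_j+\lambda_j>1-\varepsilon$ and $0<\mu_j\le1$.*

(a) *$G$ is a strict contraction, and SVI (3.1) has exactly one solution $(q,T_2q)$.*

(b) *Let $f,R_n,S_n:C\to C$ be nonexpansive, with $R_nq=S_nq=q$. Let $\sigma_n,a_n,\beta_n,\gamma_n,\delta_n\in[0,1]$, with $a_n+\beta_n+\gamma_n+\delta_n=1$ and $a_n\to0$. Then, for any $x_0\in C$, the sequence generated by*
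$$\begin{cases}y_n=\sigma_nGx_n+(1-\sigma_n)R_nGx_n,\\ x_{n+1}=a_nf(y_n)+\beta_ny_n+\gamma_nS_ny_n+\delta_nR_nGy_n\end{cases}\tag{5.1}$$
*converges strongly to $q$.*

*Proof* (a) If $\alpha_j+\lambda_j>1$, then $T_j$ is a strict contraction by Lemma 3.2(c). Otherwise $\cos\theta_j\in[\lambda_j,\sqrt{\lambda_j}\,]$. Let $\kappa_j$ be the constant of Theorem 5.2 for this interval of angles. We have $\kappa_jL_j<1$ exactly when $\alpha_j+\lambda_j>1-\lambda_j(\kappa_j^{-2}-1)$. So we may take $\varepsilon=\min_j\lambda_j(\kappa_j^{-2}-1)$.

(b) Let $\rho<1$ be a Lipschitz constant of $G$. Then $\|y_n-q\|\le\rho\|x_n-q\|$, and hence
$$\|x_{n+1}-q\|\le\rho\|x_n-q\|+a_n\|f(q)-q\|.$$
Since $a_n\to0$, we conclude that $x_n\to q$. $\square$

**Remark 5.1** The following comments concern the scope of these results.

(a) The retraction hypothesis cannot be dropped. In real $L^p[0,2\pi]$, the functions $\cos$ and $\sin$ span a Euclidean plane. With this plane as $C$, the mappings in (4.5) give infinitely many solutions of (3.1).

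(b) Theorem 5.2 fails if $\Pi_C$ is omitted. Let $h,k$ be unit vectors with $\langle k,Jh\rangle=\cos\theta$, let $C=\mathbb Rh$, and define $B$ by $(I-B)(th)=Ltk$. Then $B$ is of type $(\alpha,\lambda)$ and equality holds in (1.1).

(c) The averaging in Theorem 5.1 is needed. In the Euclidean plane, with $L_j=\mu_j=1$, the mapping $G$ can be the rotation by $\theta_2-\theta_1$.

(d) The constants $\rho$, $\kappa$ and $\varepsilon$ come from compactness arguments. Our proofs give no numerical values for them.

**Remark 5.2** Our results sharpen those of [4, 5] in the following respects.

(a) The spaces and parameters of [5, Theorems 4.2 and 5.2] are covered by Theorem 4.1. Unless the parameters are resonant and the space has (E), the limit in those theorems is the only point of $\Omega$. It then does not depend on the contraction, the nonexpansive family or the accretive operator. In the remaining case, (4.5) shows that a real selection can take place.

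(b) In [5, Lemma 4.2], $G$ is shown to be nonexpansive, and the convergence theorems there assume solvability. Theorem 5.1 proves solvability of (3.1) and a linear rate for all nonresonant parameters in Assumption 4.1, with $C$ possibly unbounded.

(c) The algorithms (4.40) and (5.40) of [5] are cases of (5.1), with $R_n$ a resolvent. In real $L^p$, $1<p<\infty$, $p\ne2$, Corollary 5.1 shows that they converge to the common solution, when there is one, even slightly below $\alpha_j+\lambda_j=1$. The only asymptotic condition needed on the control sequences is $a_n\to0$.

(d) Corollary 4.2 identifies the reflexive smooth spaces in which $\Pi_C(I-B)$ can attain the constant of [4]. Theorem 5.2 strictly improves that constant in the same real $L^p$ spaces, for every pair $(\alpha,\lambda)$.
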